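# Choosing Subgraphs for $\mathcal N$-WL: Minimality at Radius Two and Beyond, Undecidability at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neighbourhood WL algorithm $\mathcal N(t,d)$-WL recolours a node using the induced subgraphs of order $t$ in its $d$-hop neighbourhood. Wang et al. (2023) proved that the connected subgraphs of order at most $t$ are equally expressive. We study how far this reduction can be improved, when each node of a subgraph is labelled by its colour and its distance from the centre.

For $d\ge2$, no connected pattern can be removed, even in exchange for finitely many other connected patterns of any order. If patterns may have two components, it becomes undecidable whether a family is as expressive as $\mathcal N(t,d)$-WL. For $d=1$, this is undecidable already for connected patterns. In both results $d$ is fixed and $t$ is part of the input. At every radius, the worst-case size of the smallest graphs exposing a deficient family eventually exceeds every computable function of the pattern order. The proof also shows that it is undecidable whether finitely many induced subgraph counts determine another one.

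## 1 Introduction

Many expressive Graph Neural Networks (GNNs) are specified by a list of subgraph patterns. Longer lists cost more time and more parameters, so it matters which patterns are redundant. For the Neighbourhood WL hierarchy, Wang et al. (2023, Theorem 3.7) gave a general answer: all disconnected patterns can be discarded, provided that the connected patterns of every order up to $t$ are kept. Their proof uses the algebra of subgraphs of Kocay (1982).

Two further savings look plausible. First, colour refinement and distances already reveal some connected counts, so some connected patterns might be superfluous. Second, Kocay's identities can be read in either direction, so disconnected patterns can stand in for connected ones. This leads to the question: *which families of patterns are as expressive as $\mathcal N(t,d)$-WL?*

We show that the first saving is impossible for $d\geq 2$, and that no algorithm can tell when the second is valid. Table 1 gives the overall picture. All results refer to the distance-labelled form of the algorithm defined in Section 3.1.

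**Table 1:** Given $t$ and a finite family $\mathcal F$, is $\mathcal F$ at least as expressive as $\mathcal N(t,d)$-WL?

| Patterns in $\mathcal F$ | $d=1$ | Any fixed $d\ge 2$ |
|---|---|---|
| Connected | Undecidable | Yes if and only if $\mathcal F$ contains every connected pattern of order $\le t$ |
| At most two components | Undecidable | Undecidable, even if all patterns have order $\le t$ |

**Contributions.**

- For $d\ge2$, we show that every connected pattern is independent of any finite set of other connected patterns, even after arbitrarily many iterations (Theorem 3.2).
- We prove that recognising sufficient families is $\Pi^0_1$-complete at every fixed radius (Theorems 3.3 and 3.4).
- We show that the size of the smallest separating graphs has no computable bound (Theorem 3.5).
- We prove that determinacy of ordinary induced subgraph counts is undecidable (Theorem 4.1).

## 2 Related Work

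Bouritsas et al. (2022) and Barceló et al. (2021) supply GNNs with counts of chosen patterns. Barceló et al. ask when a further pattern increases expressivity, and give partial criteria for rooted homomorphism counts. We address the corresponding question for $\mathcal N$-WL.

Independence of connected counts in a whole graph goes back to Whitney (1932) and Erdős et al. (1979). Theorem 3.2 needs more, because the counts must agree around every node, for every distance profile, and throughout the refinement.

The closest work on decidability is by Kwiecień et al. (2022). For relational structures, they prove that it is *decidable* whether finitely many homomorphism counts determine another, and undecidable when arbitrary sums of such counts are allowed. Inequalities between sums or polynomials of counts are also undecidable (Ioannidis & Ramakrishnan, 1995; Hatami & Norin, 2011), and two recent preprints treat containment of single conjunctive queries (arXiv:2612.24918; arXiv:2612.33121). Our problem offers neither inequalities nor freely chosen sums. Each observation counts one induced pattern, so the arithmetic must come from the ways in which patterns overlap.

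Three of our tools adapt familiar ideas. Letting each node play every role in a gadget comes from the study of graphs with constant link (see Blass et al., 1980). Cancelling small counts by alternating binomial multiplicities appears in the star forests of Manvel (1974). Expressing a polynomial equation as singularity of a linear system is in the spirit of Valiant (1979).

## 3 Pattern Families for Neighbourhood WL

Graphs are finite and simple. We write $\rho$ for distance and $N_d(u)=\{v:\rho(u,v)\le d\}$. A *pattern* is a nonempty graph, and $\mathcal C_t$ is the set of connected patterns with at most $t$ nodes, up to isomorphism. An *embedding* is an isomorphism onto an induced subgraph. Proofs are collected in Appendix A.

### 3.1 Sufficient Families

Let $B$ be a graph with labelled nodes, and let $\lambda$ label the nodes of a pattern $F$. We write $\operatorname{emb}(F,\lambda;B)$ for the number of label-preserving embeddings, and $\operatorname{emb}(F;B)$ for its sum over $\lambda$. Two labelled graphs *agree on* a family $\mathcal F$ if their numbers $\operatorname{emb}(F,\lambda;\cdot)$ coincide for all $F\in\mathcal F$ and all $\lambda$.

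The algorithm $\mathcal N^{\mathcal F}(d)$-WL starts from initial node colours $\varsigma^0$. Let $B^l(u)$ be the subgraph induced on $N_d(u)$, with $v$ labelled by $(\varsigma^l(v),\rho(u,v))$. The update is

$$\varsigma^{l+1}(u)=\mathrm{HASH}\Big(\varsigma^l(u),\ \big(\operatorname{emb}(F,\lambda;B^l(u))\big)_{F\in\mathcal F,\,\lambda}\Big),$$

where HASH is injective. Two graphs are *distinguished* if their multisets of colours differ at some iteration. Taking all patterns of order at most $t$ gives $\mathcal N(t,d)$-WL, and taking $\mathcal C_t$ gives $\mathcal N^c(t,d)$-WL.

**Conventions.** Wang et al. leave some freedom in the colouring and positional typing of subgraphs. We use the isomorphism type of the subgraph with colours and distances attached to its nodes. They also use order exactly $t$. By Kelly's counting lemma, this makes no difference on neighbourhoods with at least $t$ nodes, which is the case in all our counterexamples.

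**Definition 3.1.** A family $\mathcal F$ is *$(t,d)$-sufficient* if $\mathcal N^{\mathcal F}(d)$-WL distinguishes every pair of graphs that $\mathcal N(t,d)$-WL distinguishes. A pair for which this fails is a *witness*.

Our sufficiency proofs allow arbitrary initial colours. Our witnesses are uncoloured graphs of equal order, which $\mathcal N(t,d)$-WL distinguishes in one iteration.

### 3.2 Minimality of Connected Patterns

Wang et al. show that $\mathcal C_t$ is sufficient. Our first theorem is a converse.

**Theorem 3.2.** *Let $d\ge2$ and $t\ge1$.*

*(a) A finite family of connected patterns, of any orders, is $(t,d)$-sufficient if and only if it contains $\mathcal C_t$.*

*(b) Every $(t,d)$-sufficient family of patterns of order at most $t$ has at least as many patterns of order $t$ as there are connected graphs of order $t$.*

Thus, among families of order at most $t$, using disconnected patterns can save at most an $o(1)$ fraction of $|\mathcal C_t|$.

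### 3.3 Undecidability

One might hope to extend part (a) to a criterion for all families. Two components already rule this out.

**Theorem 3.3.** *Fix $d\ge2$. Given $t$ and a family $\mathcal F$ of patterns with at most $t$ nodes and at most two components, it is $\Pi^0_1$-complete to decide whether $\mathcal N^{\mathcal F}(d)$-WL and $\mathcal N(t,d)$-WL have the same expressivity.*

At radius one, a disconnected pattern can be made connected by joining it to the centre.

**Theorem 3.4.** *Given $t$ and a family $\mathcal F$ of connected patterns with at most $t+1$ nodes, it is $\Pi^0_1$-complete to decide whether $\mathcal F$ is $(t,1)$-sufficient.*

In particular, the hypothesis $d\ge2$ in Theorem 3.2(a) is necessary.

**Idea of the reduction.** We delete some connected patterns and add some patterns with two components. The differences between two graphs in the deleted counts then satisfy a homogeneous linear system, whose coefficients depend on the retained counts. We arrange that this system has a nonzero solution exactly when certain retained counts encode a root of a given polynomial. We then realise such a solution by graphs in which refinement never splits a colour class.

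### 3.4 The Size of Separating Graphs

For fixed $d$, Wang et al. separate consecutive orders of their hierarchy using $O(t)$ nodes. Nothing comparable holds for general families.

Let $n_d(t)$ be the least $n$ with the following property: for every $t'\le t$, every family of patterns of order at most $t$ that is not $(t',d)$-sufficient has a witness with at most $n$ nodes in each graph. There are finitely many such families, so $n_d(t)$ is finite.

**Theorem 3.5.** *For every $d\ge1$ and every computable $f:\mathbb N\to\mathbb N$, we have $n_d(t)>f(t)$ for all sufficiently large $t$.*

## 4 Determinacy of Induced Subgraph Counts

The obstruction is present without neighbourhoods or iterations. Say that $\mathcal F$ *determines* a pattern $Y$ if any two unlabelled graphs that agree on $\mathcal F$ have equally many induced copies of $Y$.

**Theorem 4.1.** *Given a finite family $\mathcal F$ of patterns with at most two components and a connected pattern $Y$, it is $\Pi^0_1$-complete to decide whether $\mathcal F$ determines $Y$.*

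This contrasts with the decidability theorem of Kwiecień et al. (2022) for homomorphism counts.

## 5 Conclusions

For distance-labelled $\mathcal N$-WL of radius at least two, the family found by Wang et al. is the unique minimal sufficient finite family of connected patterns. At no radius can their theorem be extended to an effective characterisation of all sufficient families. Nor can sufficiency be certified by testing all graphs up to a computable size.

## A Proofs of Theorems

When comparing labelled graphs $B^+$ and $B^-$, we write

$$\Delta(F,\lambda)=\operatorname{emb}(F,\lambda;B^+)-\operatorname{emb}(F,\lambda;B^-).$$

### A.1 Two Preliminary Lemmas

An *overlay* of labelled patterns $(A,\alpha)$ and $(C,\gamma)$ is specified by two choices. First, identify some nodes of $A$ with nodes of $C$ along a label-preserving isomorphism of induced subgraphs. Second, add any set of edges between the unidentified nodes of $A$ and those of $C$. Each pair of embeddings determines exactly one overlay. This gives the labelled form of Kocay's identity:

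$$\operatorname{emb}(A,\alpha;B)\operatorname{emb}(C,\gamma;B)=\sum_{\text{overlays }O}\operatorname{emb}(O,\alpha\cup\gamma;B).\tag{1}$$

Every overlay other than $A\sqcup C$ has fewer components than $A\sqcup C$. Part (a) below is the counting fact behind Theorem 3.7 of Wang et al.

**Lemma 1.** *(a) If $B^+$ and $B^-$ agree on $\mathcal C_t$, they agree on all patterns of order at most $t$.*

*(b) Suppose they agree on all patterns of order less than $t$, and $F$ has order $t$. Then $\Delta(F,\lambda)$ is an integer combination of the numbers $\Delta(C,\lambda)$ for connected graphs $C$ on $V(F)$, with coefficients depending only on $F$.*

*Proof.* Induct on the number of components. For $F=A\sqcup C$, solve (1) for the term $F$. In (b), the product and all overlays with identified nodes have the same value in both graphs, so they cancel. ∎

**Graphs with a single neighbourhood type.** Let $K$ be a graph with $N\ge2$ nodes, called *roles*. There are $N$-regular graphs of arbitrarily large girth (Erdős & Sachs, 1963). Taking a bipartite double cover gives an $N$-regular bipartite graph $I$ of girth greater than $4d+3$. By König's theorem, we can properly colour its edges with the roles.

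Call the vertices on one side of $I$ *nodes*, and those on the other *blocks*. Each block has one node in each role, and each node has each role in exactly one block. Define $G(K)$ by placing a copy of $K$ on the nodes of every block, according to their roles. Two blocks share at most one node, and every triangle lies in a block.

Fix a *root* node $u$. The ball of radius $2d+1$ about $u$ in $I$ is a tree. As a rooted edge-coloured tree, it is independent of $u$. A path of length at most $d$ from $u$ in $G(K)$ stays in this tree, and cannot return to a block after leaving it. Hence we have the following rule.

**Distance rule.** For a node $z$ of the tree, consider the blocks on the tree path from $u$ to $z$, and add up the $K$-distances between their entry and exit roles. Then $z\in N_d(u)$ if and only if the sum is at most $d$, in which case the sum is $\rho(u,z)$.

All $d$-hop neighbourhoods in $G(K)$, labelled by distance, are therefore isomorphic to one labelled graph $B(K)$.

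**Lemma 2.** *Let $K^+$ and $K^-$ have the same order, and build $G(K^\pm)$ from the same $I$. Then $\mathcal N^{\mathcal F}(d)$-WL distinguishes these uncoloured graphs if and only if $B(K^+)$ and $B(K^-)$ do not agree on $\mathcal F$.*

*Proof.* The graphs have equal order, and each stays monochromatic. If the neighbourhoods agree on $\mathcal F$, the two colours remain equal by induction. Otherwise they differ after one iteration. ∎

### A.2 Proofs for Minimality (Theorem 3.2)

Fix $d\ge2$ and $t\geq 1$. Put $T=2dt+1$ and $w(m)=(-1)^{m+1}\binom Tm$. A polynomial $\psi$ of degree less than $T$ has vanishing $T$-th finite difference, so

$$\sum_{m=0}^Tw(m)\psi(m)=0,\qquad \sum_{m=1}^Tw(m)\psi(m)=\psi(0).\tag{2}$$

We build $K^+$ and $K^-$ from a *hub* and a collection of *pieces*. A piece $(Q,m)$ consists of a copy of a connected graph $Q$, whose nodes are *base nodes*, together with $m_v\ge0$ *legs* at each $v\in V(Q)$. A leg is a path of length $d$ from $v$ to the hub, with new interior nodes.

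A *package* $(Q,W,\varepsilon)$ consists of a connected graph $Q$, a nonempty set $W\subseteq V(Q)$ and a sign $\varepsilon$. Give each $m\in\{0,\dots,T\}^W$, extended by $1$ outside $W$, the weight

$$\omega(m)=\varepsilon\prod_{v\in W}w(m_v).$$

The package contributes $|\omega(m)|$ copies of $(Q,m)$ to $K^+$ if $\omega(m)>0$, and to $K^-$ otherwise. We also allow *ballast*, meaning a piece with $m\equiv1$ added to both graphs.

**Lemma 3.** *Build $K^\pm$ from a nonempty finite list of packages and any ballast. Suppose each package has $W=V(Q)$ or $|W|=t-1\ge2$. Then $K^+$ and $K^-$ have the same order. For $B^\pm=B(K^\pm)$ and $F\in\mathcal C_t$, we have $\Delta(F,\lambda)=0$ unless $\lambda$ is the constant labelling $\mathbf d$, and*

$$\Delta(F,\mathbf d)=\theta_F\sum_{(Q,W,\varepsilon)}\varepsilon\cdot\#\{\text{embeddings }F\to Q\text{ whose image contains }W\}.\tag{3}$$

*Here $\theta_F=2$ if $F$ is a single node, and $\theta_F=1$ otherwise.*

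*Proof.* The order of a piece is affine in $m$, so (2) gives equality of orders.

*Step 1: critical nodes.* Call a node $z$ *critical* if it shares a block with the root, and their two roles there are the hub and a base node, in either order. That base node is the *anchor* of $z$. A critical node belongs to the neighbourhood exactly when its anchor has a leg, and then its label is $d$.

Within the neighbourhood, all neighbours of such a $z$ lie in the block it shares with the root. None is the root, since $d\ge2$. There are two possibilities.

- If the root has the hub role, each neighbour is a critical node in the same piece as $z$, or lies on a leg at $z$.
- If the root has a base role, $z$ is the only critical node of the block. Its neighbours lie on legs of the anchor's piece, since all other pieces are too far away.

*Step 2: templates.* An embedding of $F$ determines the subtree of $I$ spanned by the root and its image. Its *shape* is this abstract rooted tree, with the nodes of $F$ marked. A shape has at most $2dt$ edges. Its placements in $I$ at the root correspond to assignments of roles to its edges in which incident edges have different roles.

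The *template* of an assignment records the following data.

- Which roles are the hub.
- The partition of the other roles into *classes* according to their pieces, and the package from which each class comes. Each item of ballast counts as its own package here.
- For each such role, the node of $Q$ that it is, or the node of $Q$ on whose leg it lies and its position on that leg.
- Which roles lie on the same leg.

Consider a path of length at most $d$ in $K^\pm$. If it uses a leg whose interior contains neither end of the path, it is that entire leg. So the template determines all equalities, adjacencies and distances up to $d$ between the assigned roles, except for distances between the hub and a base node.

These exceptional distances are at least $d$. By the distance rule, they matter only for critical nodes. Thus, for a fixed shape and template, either no assignment gives an embedding of $(F,\lambda)$, or precisely those assignments do in which every critical node of $F$ has an anchor with a leg. The alternative is the same for both signs.

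*Step 3: counting one template.* Suppose class $c$ uses $\ell_{cv}$ different legs at $v$, and has anchor set $A_c\subseteq V(Q)$. It can be placed in a piece $(Q,m)$ in

$$g_c(m)=\prod_v(m_v)_{\ell_{cv}}\prod_{v\in A_c}[m_v\ge1]$$

ways, where $(m)_\ell$ is the falling factorial and brackets denote indicators. Different classes must use different pieces. By inclusion–exclusion over coincidences, the number of assignments is a polynomial, independent of the sign, in the sums

$$p_J^\pm=\sum_{\text{pieces of the package in }K^\pm}\ \prod_{c\in J}g_c(m).$$

Here $J$ ranges over nonempty sets of classes from one package. Ballast gives $p_J^+=p_J^-$. For any other package, $p_J^+-p_J^-$ is a constant times a product of one-variable sums indexed by $v\in W$.

Let $\psi_v(m)=\prod_{c\in J}(m)_{\ell_{cv}}$, which has degree less than $T$. By (2), the factor for $v$ is $\psi_v(0)$ if $v\in\bigcup_{c\in J}A_c$, and zero otherwise. The template therefore contributes equally to both neighbourhoods unless some $J$ satisfies:

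$(*)$ Every node of $W$ is an anchor in a class of $J$, and no class of $J$ uses a leg at a node of $W$.

*Step 4: embeddings with a noncritical node.* We show that the template of such an embedding cannot satisfy $(*)$.

Suppose $W=V(Q)$. Start at a critical node with its anchor in a class $c\in J$, and follow a path in $F$ to the first noncritical node. By Step 1, this node lies on a leg of the same piece. Thus $c$ uses a leg, contradicting $(*)$.

Suppose $|W|=t-1\ge2$. By $(*)$, $F$ consists of one noncritical node and $t-1$ critical nodes, whose anchors lie in $W$ and in classes of $J$. Every edge has a critical end, so Step 1 and connectivity put $F$ in one block through the root. This block has at least two critical nodes, so the root has the hub role. The noncritical node is adjacent to a critical node, and hence lies on a leg at its anchor. This again contradicts $(*)$.

*Step 5: embeddings with only critical nodes.* These have labelling $\mathbf d$ and lie in one block. In the block where the root has the hub role, they are the embeddings into the graph $Q$ of a piece for which every image node has a leg. By (2), the signed multiplicity of a fixed embedding $F\to Q$ is $\varepsilon$ if its image contains $W$, and zero otherwise.

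The other blocks contribute only when $F$ is a single node. They then contribute once for each base node with a leg, which doubles the count. This proves (3). ∎

Both $K^+$ and $K^-$ have at least $T-1$ legs, so both neighbourhoods have at least $t$ nodes.

**Proof of Theorem 3.2.** (a) A family containing $\mathcal C_t$ is sufficient by Lemma 1(a) and induction on the iterations. Conversely, let $Y\in\mathcal C_t\setminus\mathcal F$. Apply Lemma 3 to the single package $(Y,V(Y),+)$, with its order bound at least $t$ and at least every order in $\mathcal F$. The neighbourhoods agree on $\mathcal F$ and differ on $Y$. Lemma 2 gives a witness.

(b) Choose an integer $\delta_C$ for each connected graph $C$ of order $t$, not all zero. Take $|\delta_C|$ packages $(C,V(C),\operatorname{sgn}\delta_C)$. By Lemmas 1 and 3, the neighbourhoods agree on all smaller patterns, and agreement on a pattern of order $t$ is one homogeneous linear equation in $\delta$ with integer coefficients. If there are fewer equations than unknowns, a nonzero integer solution exists. Lemma 2 then gives a witness. ∎

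### A.3 Encoding a Polynomial by Patterns

Fix $d\ge1$ and a nonzero polynomial $D=\sum_\mu c_\mu\mu\in\mathbb Z[a_1,\dots,a_k]$.

**A linear system.** Introduce variables $\xi_\mu,\xi'_\mu$ for all monomials $\mu$ of degree at most $\deg D$. The system $E(a)$ consists of

$$\xi_\mu+\xi'_\mu=0,\qquad \xi'_\mu+a_i\xi_{\mu/a_i}=0,\qquad \sum_{c_\mu>0}c_\mu\xi_\mu+\sum_{c_\mu<0}|c_\mu|\xi'_\mu=0.$$

The middle equation is included for each $\mu\ne1$, with one chosen $a_i$ dividing $\mu$. The first two kinds of equation give $\xi_\mu=-\xi'_\mu=\mu(a)\xi_1$. The last then reads $D(a)\xi_1=0$.

Write integer multiples as repeated summands. Each equation is then a sum of *terms*, and we regard different occurrences as different terms. A term $\tau$ has a variable $\xi(\tau)$, a coefficient $\kappa_\tau\in\{1,a_1,\dots,a_k\}$ and an equation $\eta_\tau$. Order the terms of each variable, and let $\tau'$ be the successor of $\tau$ when it exists.

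**A system on words.** Let $\Sigma$ consist of $0,\dots,k$, two symbols $\circ,\bullet$, all terms and all equations. Put $(i_\tau,b_\tau)=(i,\bullet)$ if $\kappa_\tau$ is $a_i$, and $(i_\tau,b_\tau)=(0,0)$ if it is the constant $1$. For $x\in\mathbb Z^{k+1}$, set

$$a_i=x_i-x_0,\qquad \tilde x_\tau=x_0-[b_\tau=0].$$

In both cases $\kappa_\tau=x_{i_\tau}-\tilde x_\tau$. Let $U$ consist of the words in Table 2, for all $\tau$. Expressions involving a nonexistent $\tau'$ are omitted throughout.

**Table 2:** The words of a term $\tau$ and their intended values. Subscripts $\tau$ are suppressed, and $\xi=\xi(\tau)$.

| Row | Word | Value |
|---|---|---|
| 1 | $(\tau,\tau,\circ)$ | $\xi$ |
| 2 | $(\tau,\tau',\circ)$ | $-\xi$ |
| 3 | $(\tau,\tau,b)$ | $-\xi$ |
| 4 | $(\tau,\tau,\circ,i)$ | $x_i\xi$ |
| 5 | $(\tau,\tau,b,0)$ | $-\tilde x\xi$ |
| 6 | $(\tau,\tau,\circ,\circ)$ | $-x_i\xi$ |
| 7 | $(\tau,\tau,b,\circ)$ | $\tilde x\xi$ |
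| 8 | $(\tau,\tau,\eta,\circ)$ | $\kappa\xi$ |
| 9 | $(\tau,\circ,\eta,\circ)$ | $-\kappa\xi$ |

The *lines* are the words in Table 3, where $*$ matches any letter. The *products* are the pairs $((\tau,\tau,\circ),i_\tau)$ and $((\tau,\tau,b_\tau),0)$.

**Table 3:** The lines, with all words of $U$ that match them.

| Line | Matching words |
|---|---|
| $(\tau,*,\circ)$ | Rows 1, 2 of $\tau$ |
| $(*,\tau',\circ)$ | Row 2 of $\tau$, row 1 of $\tau'$ |
| $(\tau,\tau,*)$ | Rows 1, 3 of $\tau$ |
| $(\tau,\tau,\circ,*)$ | Rows 4, 6 of $\tau$ |
| $(\tau,\tau,b_\tau,*)$ | Rows 5, 7 of $\tau$ |
| $(\tau,\tau,*,\circ)$ | Rows 6, 7, 8 of $\tau$ |
| $(\tau,*,\eta_\tau,\circ)$ | Rows 8, 9 of $\tau$ |
| $(*,\circ,\eta,\circ)$ | Row 9 of every term in equation $\eta$ |

The system $S(x)$ has unknowns $(\delta_z)_{z\in U}$ and equations

$$\sum_{z\in U\text{ matching }y}\delta_z=0\quad\text{for each line }y,$$

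$$(x_i-\#_i(y))\,\delta_y=\delta_{yi}\quad\text{for each product }(y,i).$$

Here $\#_i(y)$ counts occurrences of $i$ in $y$, and $yi$ is concatenation.

**Lemma 4.** *If $D(a)\ne0$, then $S(x)$ has only the zero solution. If $D(a)=0$, it has an integer solution whose values on three-letter words depend only on $a$, and which equals $1$ on row 1 of every term with variable $\xi_1$.*

*Proof.* The first two kinds of line force row 1 to have the same value for all terms of one variable. Assign that value to the variable. The products and all lines except the last kind are then equivalent to the values in Table 2. The last kind gives exactly $E(a)$. When $D(a)=0$, take $\xi_1=1$. ∎

**From words to graphs.** Put $s=2|\Sigma|+4d+6$ and $t=4s+5$. The *strip* $R_*$ has nodes $v_1,\dots,v_s$, adjacent when their indices differ by one or two. Choose a bijection $j:\Sigma\to\{3,\dots,|\Sigma|+2\}$. For $\sigma\in\Sigma$, obtain $R_\sigma$ by adding a *marker* adjacent to $v_{j(\sigma)}$ and $v_{j(\sigma)+1}$.

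We call $R_*$ and the $R_\sigma$ *atoms*. In an atom, $\rho(v_1,v_s)>2d$, and any two edges are linked by a sequence of triangles in which consecutive triangles share an edge.

For a word $z$, construct $P_z$ by taking the atoms of its letters in order. Join $v_s$ of each atom to $v_1$ of the next, and attach a *leaf* to $v_1$ of the first atom. For $z\in U$, the order is $3s+4$ or $t$. We use the same node set for all star-free words of the same length.

**Lemma 5.** *Let $z\in\Sigma^3\cup\Sigma^4$ and $\sigma\in\Sigma$.*

*(a) The embeddings $R_\sigma\to P_z$ are exactly the inclusions at the occurrences of $\sigma$ in $z$.*

*(b) Suppose $|y|=|z|$ and $y$ has at most one star. An embedding $P_y\to P_z$ exists only if $z$ matches $y$, and it is then the inclusion.*

*(c) Suppose $y\in\Sigma^3$ and $|z|=4$. Embeddings of $P_y$ and $R_\sigma$ into $P_z$ with disjoint images exist only if $z=y\sigma$, and they are then the inclusions.*

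*Proof.* The strip has only two automorphisms, the identity and the reversal. Indeed, its ends are its only nodes of degree two. Fixing $v_1$ fixes its unique neighbour $v_2$ of degree three, and then each successive node.

By counting edges, an embedding $R_*\to R_\sigma$ omits a node of degree two. Omitting $v_1$ or $v_s$ would leave $v_{j(\sigma)+1}$ with degree five, so the marker is omitted. Since all marker positions are less than $s/2$, the $R_\sigma$ are pairwise non-isomorphic and have no nontrivial automorphisms.

Edges of $P_z$ outside the atoms lie in no triangle. Every embedded atom therefore lies inside one atom of $P_z$, which proves (a).

In (b) and (c), different atoms have different targets, since $2s>s+1$. Their images cover all of $P_z$ except the leaf and, in (b), possibly one marker. That marker has two neighbours in the image, so it cannot be the image of the leaf. Thus the leaf is fixed, and so is its neighbour. The first atom is then mapped by inclusion, which fixes the first node of the next atom. Continuing along the word proves both claims. ∎

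In particular, the graphs in $\mathcal U=\{P_z:z\in U\}$ are pairwise non-isomorphic and have no nontrivial automorphisms. Writing $K_1$ for a single node, define

$$\mathcal F_D=(\mathcal C_t\setminus\mathcal U)\ \cup\ \{P_y\sqcup K_1:y\text{ a line}\}\ \cup\ \{P_y\sqcup R_i:(y,i)\text{ a product}\}.$$

This family is computable from $D$ and $d$. Its patterns have at most $t$ nodes and at most two components.

**Lemma 6.** *Suppose labelled graphs $B^\pm$ agree on $\mathcal C_t\setminus\mathcal U$. They agree on $\mathcal F_D$ if and only if, for all labellings, every line $y$ satisfies*

$$\sum_{z\in U\text{ matching }y}\Delta(P_z,\lambda)=0,\tag{4}$$

*and every product $(y,i)$ satisfies*

$$\Big(\operatorname{emb}(R_i,\alpha;B^+)-\sum_{p:\,y_p=i}[\lambda_p=\alpha]\Big)\Delta(P_y,\lambda)=\Delta(P_{yi},\lambda\cup\alpha).\tag{5}$$

*Here $\lambda_p$ is the restriction of $\lambda$ to the $p$-th atom.*

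*Proof.* Apply (1) to the two components of an added pattern, and subtract the identities for $B^+$ and $B^-$. Apart from the disjoint union, only overlays in $\mathcal U$ can contribute.

For a line, neither $P_y$ nor $K_1$ has the order of a member of $\mathcal U$. So the product cancels, as do overlays with an identified node. By Lemma 5(b), the remaining overlays in $\mathcal U$ are the matching graphs $P_z$, each occurring once. This gives (4).

For a product, $R_i\notin\mathcal U$, so the left side is $\operatorname{emb}(R_i,\alpha;B^+)\Delta(P_y,\lambda)$. An overlay of order $3s+4$ places all of $R_i$ inside $P_y$, and Lemma 5(a) lists these overlays. An overlay of order $t$ has no identified nodes. By Lemma 5(c), exactly one such overlay is in $\mathcal U$, namely $P_{yi}$. This gives (5). ∎

**Lemma 7.** *Suppose labelled graphs $B^\pm$ agree on $\mathcal F_D$. Put $x_i=\operatorname{emb}(R_i;B^+)$ and $a_i=x_i-x_0$. If $D(a)\ne0$, they agree on all patterns of order at most $t$.*

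*Proof.* Fix a labelling $\lambda$ of the leaf and the first three atoms. Define

$$\delta_z=\Delta(P_z,\lambda)\quad(|z|=3),\qquad \delta_z=\sum_\alpha\Delta(P_z,\lambda\cup\alpha)\quad(|z|=4),$$

where $\alpha$ labels the fourth atom. Sum (5) and the four-letter instances of (4) over $\alpha$. Together with the three-letter instances of (4), this shows that $\delta$ solves $S(x)$. By Lemma 4, $\delta=0$.

As $\lambda$ was arbitrary, all labelled differences in rows 1–3 vanish. Equation (5) gives the same for rows 4 and 5, and (4) then gives it successively for rows 6–9. The graphs therefore agree on $\mathcal C_t$, and Lemma 1(a) applies. ∎

### A.4 Proofs for Undecidability (Theorems 3.3, 3.4 and 4.1)

We use the Davis–Putnam–Robinson–Matiyasevich theorem: every computably enumerable set of integer tuples is a projection of the integer zero set of an integer polynomial (Matiyasevich, 1993). In particular, having no integer root is $\Pi^0_1$-complete.

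All three of our problems are in $\Pi^0_1$. One can enumerate pairs of graphs and test each pair, since refinement stabilises after finitely many iterations.

**Proof of Theorem 3.3.** The family $\mathcal F_D$ has order at most $t$, so it has the same expressivity as $\mathcal N(t,d)$-WL exactly when it is sufficient. We show that this holds if and only if $D$ has no integer root.

*Suppose $D$ has no root.* We claim that the $\mathcal F_D$-colour of a node determines its $\mathcal N(t,d)$-colour at each iteration. This holds initially. If two nodes receive the same new $\mathcal F_D$-colour, their previous colours are equal and their labelled neighbourhoods agree on $\mathcal F_D$. By Lemma 7, these neighbourhoods agree on all patterns of order at most $t$. By induction, the labels used by $\mathcal N(t,d)$-WL are functions of these labels, so agreement persists for them. The claim follows, and $\mathcal F_D$ is sufficient.

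*Suppose $D(a)=0$.* Let $\delta_z$, for $|z|=3$, be the values given by Lemma 4. For $|z|=4$, let $P_z^M$ be $P_z$ with its leaf replaced by $M\ge0$ leaves at the same node, and let $W_z$ be its $t-1$ atom nodes. Build $K^\pm$ from:

1. $|\delta_z|$ packages $(P_z,V(P_z),\operatorname{sgn}\delta_z)$ for each three-letter $z\in U$;
2. the packages $(P_z^{M_z^+},W_z,+)$ and $(P_z^{M_z^-},W_z,-)$ for each four-letter $z\in U$;
3. $r_i$ ballast copies of $R_i$ for $0\le i\le k$.

The integers $M_z^\pm,r_i\ge0$ will be chosen below.

We first locate the copies of $R_i$ in $B^+=B(K^+)$. The edges of a copy are linked through triangles, so it lies in one block. Leg edges lie in no triangle, so it is an atom of a piece $(Q,m)$. Its two ends have distance greater than $2d$ in $Q$.

Both ends are within $K^+$-distance $d$ of the role at which the block is entered. If that role were not the hub, the two paths would avoid the hub, and would yield a path of length at most $2d$ between the ends in $Q$. So the block is entered at the hub. By the distance rule, the entry node is the root.

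Consequently, every copy of $R_i$ has labelling $\mathbf d$. The copies are precisely the atoms $R_i$ in $K^+$ all of whose nodes have legs. Hence

$$x_i:=\operatorname{emb}(R_i;B^+)=\beta_i+r_i,\tag{6}$$

where $\beta_i$ depends neither on the ballast nor on the numbers of leaves.

Choose the $r_i$ so that $x_i-x_0=a_i$ for $1\le i\le k$. Lemma 4 extends the three-letter values to an integer solution $\delta$ of $S(x)$. Now choose $M_z^+-M_z^-=\delta_z$ for each four-letter word. By (6), this does not change $x$.

Apply Lemma 3. In the packages of item 2, embeddings with image $W_z$ cancel. Every other relevant image consists of $W_z$ and one leaf. Thus $\Delta(P_z,\mathbf d)=\delta_z$ for all $z\in U$, and all other labelled differences on $\mathcal C_t$ vanish.

When all labels are $d$, equations (4) and (5) are $S(x)$. For all other labellings, both sides are zero. By Lemma 6 the neighbourhoods agree on $\mathcal F_D$. They differ on $\mathcal U$ because $\delta\neq0$, so Lemma 2 gives a witness. ∎

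**Proof of Theorem 3.4.** Let $\widehat F$ be $F$ with an added apex adjacent to all its nodes, and let $\widehat{\mathcal F}_D=\{\widehat F:F\in\mathcal F_D\}$. We show that this family is $(t,1)$-sufficient if and only if $D$ has no integer root. The *link* of a node is the subgraph induced on its neighbours.

*Suppose $D$ has no root.* Embeddings of $\widehat F$ whose apex has distance label zero correspond to embeddings of $F$ in the link. Two nodes receiving the same new colour therefore have equal previous colours, and labelled links that agree on $\mathcal F_D$. By Lemma 7 the links agree on all patterns of order at most $t$. So do the neighbourhoods, since each adds one equally labelled node adjacent to the whole link. Induction on the iterations gives sufficiency as before.

*Suppose $D(a)=0$.* Use items 1–3 above, now with $T=1$ and with legs being single edges. Thus $w(0)=-1$ and $w(1)=1$. The order of a piece is independent of $m$, so $K^+$ and $K^-$ have equal order. The link $L^\pm$ of a node in $G(K^\pm)$ is the disjoint union of the links of all roles in $K^\pm$.

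The link of a base node $q$ depends on $m$ only at $q$ and its neighbours in $Q$. In each package, $W$ contains a node outside this set. Summing over the value of $m$ at that node shows that the base roles contribute isomorphic graphs to $L^+$ and $L^-$.

The hub contributes the subgraph of each $Q$ induced on $\{v:m_v=1\}$. Hence, for connected $F$ of any order,

$$\operatorname{emb}(F;L^+)-\operatorname{emb}(F;L^-)=\sum_{(Q,W,\varepsilon)}\varepsilon\cdot\#\{\text{embeddings }F\to Q\text{ whose image contains }W\}.\tag{7}$$

The link of a base node has at most six nodes of degree at least two, namely the hub and at most five atom nodes. It therefore contains no $R_i$, and (6) holds for $L^+$. Choose $r_i$ and then $M_z^\pm$ as before. By (7) and Lemma 6, the unlabelled graphs $L^\pm$ agree on $\mathcal F_D$, and their counts of $P_z$ differ by $\delta_z$.

It remains to compare the counts of $\widehat F$ in the neighbourhoods, for $F\in\mathcal F_D$. Embeddings avoiding the root are equally numerous by (7), since no node of $Q$ has all of $W$ in its closed neighbourhood. In an embedding using the root, the root's preimage is adjacent to all other nodes of $\widehat F$. Deleting any such node leaves a graph isomorphic to $F$, so these embeddings are equally numerous too, for each choice of preimage.

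The neighbourhoods thus agree on $\widehat{\mathcal F}_D$ and differ on $\mathcal U$. Lemma 2 gives a witness. ∎

**Proof of Theorem 4.1.** Take $\mathcal F_D$ for $d=1$, and $Y=P_{(\tau,\tau,\circ)}$ for a term $\tau$ with variable $\xi_1$. If $D$ has no root, Lemma 7 with constant labels shows that $\mathcal F_D$ determines $Y$. If $D$ has a root, the graphs $L^\pm$ above agree on $\mathcal F_D$, and their counts of $Y$ differ by one. ∎

### A.5 Proof for the Size of Separating Graphs (Theorem 3.5)

The sufficiency arguments above apply Lemma 7 only to neighbourhoods or links in the two input graphs. If these graphs have at most $n$ nodes, then $0\le x_i\le n^t$. Therefore a witness of this size for $\mathcal F_D$, or for $\widehat{\mathcal F}_D$ when $d=1$, yields a root of $D$ with all $|a_i|\le n^t$.

We may assume that $f$ is positive and nondecreasing. Put

$$g(p)=f(2^{p+1})^{2^p}+1.$$

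By the Davis–Putnam–Robinson–Matiyasevich theorem, there is an integer polynomial $D(p,a_1,\dots,a_k)$ that, for $p\in\mathbb N$, has an integer zero in $a_2,\dots,a_k$ exactly when $a_1=g(p)$.

Fix $p$ and apply our construction to the resulting polynomial in $a$. Its degree and number of variables are bounded, and its coefficients are polynomially bounded in $p$. So the order parameter $t_p$ satisfies $t_p+1\le2^p$ for large $p$.

The resulting family is not $(t_p,d)$-sufficient. Every witness with at most $n$ nodes in each graph satisfies $n^{2^p}\ge n^{t_p}\ge g(p)$, and hence $n>f(2^{p+1})$. For large $p$ and $2^p\le t<2^{p+1}$, it follows that $n_d(t)>f(2^{p+1})\ge f(t)$. ∎

## B Limitations and Future Work

The undecidability proofs for $\mathcal N$-WL use subgraph colours that retain which node carries which label. We do not claim them for implementations that pool these labels into a multiset. The necessity statements in Theorem 3.2 do cover such implementations, provided they retain the isomorphism type: the witnesses agree on the finer labelled counts for $\mathcal F$, and differ on an unlabelled count.

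Our witnesses are large, have large degree, and need not be connected. We leave open which families suffice on restricted classes such as molecular graphs. We also leave open whether two arbitrary finite families of connected patterns can be compared effectively when $d\ge2$.
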